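\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uset}{\mathbb{U}}
\newcommand{\eb}{\bar{\varepsilon}}
\newcommand{\eo}{\epsilon_{\mathrm{o}}}
\newcommand{\gs}{\gamma_{\mathrm{s}}}
\newcommand{\txi}{\tilde{\xi}}

\begin{document}
\title{A short proof of practical stability for linear data-driven model predictive control without terminal ingredients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the robust stability theorem of Bongard, Berberich, K\"ohler, and Allg\"ower for regularized data-driven model predictive control (MPC) without terminal ingredients.
The theorem concerns minimal linear time-invariant systems with input constraints, persistently exciting data, and bounded output noise.
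It asserts practical exponential stability on any given sublevel set of the Lyapunov function, provided that the horizon is long enough and the noise bound is small enough.
Our proof encloses the Lyapunov function between two values of one noise-free quadratic form, after which the decrease condition is a chain of three inequalities.
It uses no sensitivity analysis, no inherent robustness theorem, and no convexity of the constraint set.
The resulting offsets in the Lyapunov inequalities are linear in the noise bound, and an example shows that this order cannot be improved in general.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Model predictive control (MPC) selects each input by optimizing over predicted trajectories.
For linear time-invariant (LTI) systems, the predictions can be taken from Hankel matrices of recorded data, so that no model has to be identified.
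If the outputs are noisy, the predictions are inexact, and one adds a slack variable and regularization terms.
The resulting controller takes a few lines to state, but its closed-loop analysis has been much longer.
We show that the analysis can be short as well.

\subsection*{Related work}
The Fundamental Lemma of Willems et al.~\cite{Willems} was turned into predictive controllers in~\cite{YangLi,DeePC}.
Closed-loop guarantees under noise were obtained in~\cite{TEC} with terminal equality constraints, and in~\cite[Thm.~2]{Bongard} without any terminal ingredients.
The latter theorem is our subject.
Its original proof relates the noisy optimization problems at two consecutive times.
It propagates prediction errors, derives a continuity-like estimate for a problem with shortened horizon, and then builds and estimates a second candidate of full length.

The shortest alternative known to us is the inherent robustness approach of~\cite{Tracking,Inherent}, see also the survey~\cite{Overview}.
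There, the noisy and the nominal \emph{minimizers} are shown to be close, by means of a cost bound, an auxiliary perturbed problem, and sensitivity analysis of quadratic programs.
A robustness theorem for model-based MPC then gives stability.
In~\cite{Inherent}, this is carried out for terminal equality constraints and indicated for the present scheme.
The argument assumes a compact polytopic input set and a linear independence constraint qualification, and it works with the nominal Lyapunov function instead of the one in~\cite{Bongard}.
Continuity of minimizers also enters the recent analysis of general terminal ingredients in~\cite{Unified}.

\subsection*{Contribution}
We prove~\cite[Thm.~2]{Bongard} under its original assumptions, for the same Lyapunov function, and with a horizon bound of the same form.
The idea is to compare \emph{costs} only.
Up to a small error, the optimal value of the noisy problem lies above the true cost of the input it selects, and below the true cost of every admissible input.
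This suffices because the nominal decrease estimate holds for every admissible input sequence of moderate cost, optimal or not.
Hence, we never compare two minimizers, shift a noisy solution, or shorten the horizon.
Besides elementary linear systems theory, we use only the Fundamental Lemma.
As a by-product, the offset in the decrease condition is linear in the noise bound, while the one constructed in~\cite{Bongard} is of square-root order.

The individual estimates have precedents.
The nominal step is the averaging argument of~\cite{Grimm,Implicit}, which is also used in~\cite{Bongard}, as is the extension of a local upper bound to a sublevel set.
That stability does not require exact optimality is a classical observation~\cite{Scokaert}.
Our upper cost bound uses the candidate of~\cite{TEC,Bongard} and corresponds to the first step in~\cite{Inherent}.
Our lower cost bound is a variant of the prediction error estimate in~\cite[Lemma~2]{TEC} and is related to the open-loop bounds on the realized cost in~\cite{Huang}.
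Costs of a plant and of an explicit surrogate model are compared in~\cite{Bold,Moldenhauer}.
What we add is the observation that the two cost bounds, in multiplicative form, replace all remaining perturbation analysis.

\subsection*{Outline}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:nom} contains the noise-free estimate.
Section~\ref{sec:robust} states the cost comparison, whose proof is in the Appendix, and proves the theorem.
An example and concluding remarks follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

\subsection*{Notation}
We use $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|x\|_Q^2=x^\top Qx$, and $M^\dagger$ for the Moore--Penrose inverse.
The set $\mathbb{I}_{[a,b]}$ consists of the integers from $a$ to $b$, and $u_{[a,b]}$ stacks $u_a,\dots,u_b$.
For $\{u_k\}_{k=0}^{N-1}$, the Hankel matrix $H_j(u)$ has the columns $u_{[k,k+j-1]}$, $k\in\mathbb{I}_{[0,N-j]}$.
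If it has full row rank, $u$ is called persistently exciting of order $j$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
This section recalls the setting of~\cite{Bongard}, which is assumed throughout.

\subsection{Problem setting}
The plant is
\begin{align}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,
\end{align}
where $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^p$, $(A,B)$ is controllable, and $(A,C)$ is observable.
The inputs have to lie in a set $\Uset\subseteq\R^m$ with $0\in\operatorname{int}\Uset$, which need not be convex or bounded.
As in~\cite[Thm.~2]{Bongard}, the outputs are unconstrained.
The stage cost is $\ell(u,y)=\|u\|_R^2+\|y\|_Q^2$ with $Q,R\succ0$.

\subsection{Extended state-space system}
Let $l$ be at least the lag of~\eqref{eq:plant}, i.e., the matrix stacking $C,CA,\dots,CA^{l-1}$ has rank $n$.
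Then the extended state
\begin{align}
\xi_t=\begin{bmatrix}u_{[t-l,t-1]}\\y_{[t-l,t-1]}\end{bmatrix}\in\R^{n_\xi},\qquad n_\xi=l(m+p),
\end{align}
determines $x_{t-l}$ linearly, and hence $x_t=T\xi_t$ for some matrix $T$.
The plant therefore has an autoregressive representation
\begin{align}\label{eq:arx}
\xi^+=\tilde A\xi+\tilde Bu,\qquad y=\tilde C\xi+Du,
\end{align}
in which $\xi^+$ arises from $\xi$ by deleting the oldest input-output pair and appending $(u,y)$.
We fix any such representation, e.g., $\tilde C=CT$.
System~\eqref{eq:arx} is defined on all of $\R^{n_\xi}$.
On the invariant subspace $\Xi$ of plant trajectories of length $l$, it reproduces the plant.

We also fix an arbitrary quadratic input-output-to-state stability (IOSS) Lyapunov function, i.e., $W(\xi)=\|\xi\|_{P_{\mathrm{o}}}^2$ with $P_{\mathrm{o}}\succeq0$, and $\eo>0$ such that~\eqref{eq:arx} satisfies
\begin{align}\label{eq:ioss}
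W(\xi^+)\le W(\xi)+\ell(u,y)-\eo\|\xi\|^2
\end{align}
for all $\xi\in\R^{n_\xi}$, $u\in\R^m$.
One example (cf.~\cite{Detectable,Bold}) is
\begin{align}\label{eq:Wexplicit}
W(\xi_t)=\sum_{j=1}^{l}\frac{l+1-j}{l}\,\ell(u_{t-j},y_{t-j}).
\end{align}
Its increment is $\ell(u_t,y_t)-\frac1l\sum_{j=1}^l\ell(u_{t-j},y_{t-j})$, so~\eqref{eq:ioss} holds with $\eo=\min\{\lambda_{\min}(Q),\lambda_{\min}(R)\}/l$.

\subsection{The Fundamental Lemma}
Let $\{u^{\mathrm d}_k,y^{\mathrm d}_k\}_{k=0}^{N-1}$ be a trajectory of~\eqref{eq:plant}, and let $L$ denote the prediction horizon.

\begin{lemma}[Willems et al.~\cite{Willems}]\label{lem:FL}
If $u^{\mathrm d}$ is persistently exciting of order $L+l+n$, then the image of
\begin{align*}
H\coloneqq\begin{bmatrix}H_{L+l}(u^{\mathrm d})\\H_{L+l}(y^{\mathrm d})\end{bmatrix}
\end{align*}
is the set of input-output trajectories of~\eqref{eq:plant} of length $L+l$.
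\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Nominal cost decrease}\label{sec:nom}
This section involves neither data nor noise.
For $\xi\in\R^{n_\xi}$ and an input sequence $v=v_{[0,L-1]}$, let $z_0=\xi,z_1,\dots,z_L$ and $\ell_0,\dots,\ell_{L-1}$ be the resulting states and stage costs of~\eqref{eq:arx}.
Define the quadratic forms
\begin{align*}
F(\xi,v)\coloneqq\sum_{k=0}^{L-1}\ell_k,\qquad G(\xi,v)\coloneqq W(\xi)+F(\xi,v).
\end{align*}
Summing~\eqref{eq:ioss} and using $W\ge0$ gives
\begin{align}\label{eq:sum}
\eo\sum_{k=0}^{j-1}\|z_k\|^2\le W(\xi)+\sum_{k=0}^{j-1}\ell_k,\qquad j\in\mathbb{I}_{[1,L]}.
\end{align}
Thus $G(\xi,v)\ge\eo\|\xi\|^2$.
Since also $G(\xi,v)\ge\lambda_{\min}(R)\|v\|^2$, the form $G$ is positive definite.

\begin{lemma}\label{lem:nom}
There exist $\delta>0$ and $\gs\ge\eo$ such that the following holds for all $L\ge2$ and $\xi\in\Xi$, where $\mu\coloneqq\frac{\gs}{\eo(L-1)}$.
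\begin{itemize}
\item[(a)] If $\|\xi\|\le\delta$, then $G(\xi,v)\le\gs\|\xi\|^2$ for some $v\in\Uset^L$.
\item[(b)] For every $v\in\Uset^L$ with $G(\xi,v)\le\eo\delta^2(L-1)$, there exists $v^+\in\Uset^L$ with
\begin{align}\label{eq:nom}
G(z_1,v^+)\le(1+\mu)\big(G(\xi,v)-\eo\|\xi\|^2\big).
\end{align}
\end{itemize}
\end{lemma}
\begin{proof}
(a) Choose $K$ such that $A+BK$ is Schur, and apply $u_k=Kx_k$ from $x_0=T\xi$.
Then $\|u_k\|+\|y_k\|\le c_0r^k\|\xi\|$ for all $k\ge0$, with fixed $c_0>0$ and $r\in(0,1)$.
Choose $\delta$ such that $\Uset$ contains the closed ball of radius $c_0\delta$ around zero.
Summing the geometric series and adding $W(\xi)$ gives the bound, with $\gs$ independent of $L$.

(b) Let $g\coloneqq G(\xi,v)-\eo\|\xi\|^2$.
By~\eqref{eq:sum}, $\eo\sum_{k=1}^{L-1}\|z_k\|^2\le g$, so some $k\in\mathbb{I}_{[1,L-1]}$ satisfies
\begin{align*}
\|z_k\|^2\le\frac{g}{\eo(L-1)}\le\delta^2.
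\end{align*}
Let $v^+$ consist of $v_1,\dots,v_{k-1}$, followed by the first $L-k+1$ inputs that (a) provides for $z_k\in\Xi$.
Then
\begin{align*}
G(z_1,v^+)\le W(z_1)+\sum_{j=1}^{k-1}\ell_j+\gs\|z_k\|^2\le g+\mu g,
\end{align*}
where the last step uses $W(z_1)\le W(\xi)+\ell_0-\eo\|\xi\|^2$.
\end{proof}

Part (b) does not ask $v$ to be optimal in any sense.
We can therefore apply it directly to the input computed from noisy data.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Robust data-driven MPC}\label{sec:robust}
We recall the scheme in Section~\ref{subsec:scheme}, compare its cost with $G$ in Section~\ref{subsec:technical}, and deduce stability in Section~\ref{subsec:stability}.

\subsection{Robust data-driven MPC scheme}\label{subsec:scheme}
The controller has access to $\tilde y^{\mathrm d}_k=y^{\mathrm d}_k+\varepsilon^{\mathrm d}_k$ and to $\tilde y_t=y_t+\varepsilon_t$, $t\ge-l$, where $\|\varepsilon_k^{\mathrm d}\|_\infty,\|\varepsilon_t\|_\infty\le\eb$ for some $\eb>0$.
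The measured extended state $\txi_t$ is obtained from the true one, $\xi_t\in\Xi$, by replacing $y$ with $\tilde y$.
For fixed $\lambda_\alpha,\lambda_\sigma>0$, let $J_L^*(\txi_t)$ be the optimal value of
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{\alpha,\sigma,\bar u,\bar y}\ &\sum_{k=0}^{L-1}\ell(\bar u_k,\bar y_k)+\lambda_\alpha\eb\|\alpha\|^2+\frac{\lambda_\sigma}{\eb}\|\sigma\|^2\label{eq:cost}\\
\text{s.t.}\ &\begin{bmatrix}\bar u_{[-l,L-1]}\\\bar y_{[-l,L-1]}+\sigma\end{bmatrix}=\begin{bmatrix}H_{L+l}(u^{\mathrm d})\\H_{L+l}(\tilde y^{\mathrm d})\end{bmatrix}\alpha,\label{eq:hankel}\\
&\begin{bmatrix}\bar u_{[-l,-1]}\\\bar y_{[-l,-1]}\end{bmatrix}=\txi_t,\qquad\bar u_{[0,L-1]}\in\Uset^L.\label{eq:init}
\end{align}
\end{subequations}
At each time $t\ge0$, the controller takes any minimizer, sets $v_t^*\coloneqq\bar u_{[0,L-1]}$, and applies $u_t=\bar u_0$.
This is~\cite[Alg.~2]{Bongard}.
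The scheme presupposes that the minimum is attained whenever the problem is feasible.
For closed $\Uset$ this is automatic, since the cost is coercive in $(\alpha,\sigma)$ and these variables determine $(\bar u,\bar y)$.
The Lyapunov function of~\cite{Bongard} is
\begin{align*}
Y_L(\txi_t)\coloneqq J_L^*(\txi_t)+W(\txi_t).
\end{align*}

\subsection{Main technical result}\label{subsec:technical}
From now on, $0<\eb\le1$, and $c>0$ denotes a constant that may change between occurrences.
It may depend on the plant, $W$, $L$, the other fixed parameters, and the noise-free data.
It never depends on $\eb$, $t$, the noise realizations, the initial condition, or the input sequences considered.
For nonnegative quantities, we write
\begin{align*}
a\lesssim b\quad\text{if}\quad a\le(1+c\sqrt{\eb})\,b+c\eb.
\end{align*}
Note that the factor tends to one as $\eb\to0$.
Such relations can be chained, added, and multiplied by positive constants.

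Every positive semidefinite quadratic form $q$ satisfies
\begin{align}\label{eq:young}
q(z+e)\le(1+s)\,q(z)+(1+s^{-1})\,q(e),\qquad s>0.
\end{align}
For a fixed form $q$, the choice $s=\eb$ shows that
\begin{align}\label{eq:swap}
q(z+e)\lesssim q(z)\quad\text{whenever }\|e\|\le c\eb.
\end{align}
Since $\|\txi_t-\xi_t\|\le c\eb$, we may thus exchange $\xi_t$ and $\txi_t$, in either direction, inside $\|\cdot\|^2$, $W$, and $G$.

\begin{lemma}[Cost comparison]\label{lem:compare}
Let $u^{\mathrm d}$ be persistently exciting of order $L+l+n$.
Then, at every $t\ge0$, Problem~\eqref{eq:mpc} is feasible and
\begin{align}\label{eq:compare}
G(\xi_t,v_t^*)\lesssim Y_L(\txi_t)\lesssim G(\xi_t,v)\quad\text{for all }v\in\Uset^L.
\end{align}
Moreover,
\begin{align}\label{eq:homog}
F(\txi_t,v_t^*)\le(1+c\sqrt{\eb})\,J_L^*(\txi_t).
\end{align}
\end{lemma}

The proof, given in the Appendix, converts a plant trajectory into a feasible point of~\eqref{eq:mpc} and vice versa.
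It concerns a single time instant, and it is the only place where the data, $\alpha$, and $\sigma$ enter the analysis.

\subsection{Closed-loop stability guarantees}\label{subsec:stability}
Given $\bar Y>0$, and with $\delta,\gs,\mu$ from Lemma~\ref{lem:nom}, set
\begin{align*}
\gamma&\coloneqq\max\{\gs,\bar Y/\delta^2\},\qquad a_L\coloneqq\eo-\mu(\gamma-\eo),\\
\tilde L_{\bar Y}&\coloneqq1+\max\Big\{\frac{\bar Y}{\eo\delta^2},\,\frac{\gs(\gamma-\eo)}{\eo^2}\Big\}.
\end{align*}
Neither $\gamma$ nor $\tilde L_{\bar Y}$ depends on $L$, the data, or the noise.
Every horizon $L>\tilde L_{\bar Y}$ satisfies
\begin{align}\label{eq:horizon}
L\ge2,\qquad\bar Y<\eo\delta^2(L-1),\qquad0<a_L\le\eo\le\gamma.
\end{align}

\begin{theorem}[Robust stability guarantees]\label{thm:main}
Let $\bar Y>0$ and $L>\tilde L_{\bar Y}$, and let $u^{\mathrm d}$ be persistently exciting of order $L+l+n$.
Then there exist $\hat\varepsilon_L,c_L>0$ such that the following holds for all $\eb\in(0,\hat\varepsilon_L]$, all noise realizations bounded by $\eb$, and all initial conditions with $Y_L(\txi_0)\le\bar Y$.
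At every $t\ge0$, Problem~\eqref{eq:mpc} is feasible, $u_t\in\Uset$, $Y_L(\txi_t)\le\bar Y$, and
\begin{subequations}\label{eq:main}
\begin{align}
\eo\|\txi_t\|^2\le Y_L(\txi_t)&\le2\gamma\|\txi_t\|^2+c_L\eb,\label{eq:bounds}\\
Y_L(\txi_{t+1})-Y_L(\txi_t)&\le-\tfrac{a_L}{2}\|\txi_t\|^2+c_L\eb.\label{eq:decrease}
\end{align}
\end{subequations}
\end{theorem}

This is~\cite[Thm.~2]{Bongard} with, in the notation used there, $\gamma_{\bar Y}=2\gamma$, $\tilde\alpha_L=a_L/2$, and the $\mathcal K_\infty$-functions $\alpha_Y(\eb)=\alpha_8(\eb)=c_L\eb$.

\begin{proof}
Lemma~\ref{lem:compare} gives feasibility, and~\eqref{eq:init} gives $u_t\in\Uset$.
Write $Y_t=Y_L(\txi_t)$ and suppose that $Y_t\le\bar Y$.
Parts I--III prove~\eqref{eq:main} at time $t$, and Part IV shows $Y_{t+1}\le\bar Y$, so the theorem follows by induction.
Finitely many smallness conditions on $\eb$ occur.
They involve only fixed constants and together define $\hat\varepsilon_L$.

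\noindent\textbf{Part I (lower bound).}
Let $J=J_L^*(\txi_t)$, and let $z_k,\ell_k$ be generated by $(\txi_t,v_t^*)$ as in Section~\ref{sec:nom}.
If $\ell_0\le J$, then~\eqref{eq:sum} with $j=1$ gives $\eo\|\txi_t\|^2\le Y_t$.
Suppose that $\ell_0>J$.
Since $z_1$ contains the first input-output pair, we have $\eo\|z_1\|^2\ge\theta\ell_0\ge\theta J$ with $\theta\coloneqq\eo/\max\{\|Q\|,\|R\|\}$.
Now~\eqref{eq:sum} with $j=2$ and~\eqref{eq:homog} give, for small $\eb$,
\begin{align*}
\eo\|\txi_t\|^2\le W(\txi_t)+(1+c\sqrt{\eb}-\theta)J\le Y_t.
\end{align*}

\noindent\textbf{Part II (upper bound).}
If $\|\xi_t\|\le\delta$, then Lemma~\ref{lem:nom}(a) and~\eqref{eq:compare} give $Y_t\lesssim\gs\|\xi_t\|^2$.
Otherwise, $Y_t\le\bar Y\le\gamma\|\xi_t\|^2$.
In both cases,~\eqref{eq:swap} yields
\begin{align}\label{eq:upper}
Y_t\lesssim\gamma\|\txi_t\|^2,
\end{align}
which implies the upper bound in~\eqref{eq:bounds} for small $\eb$.

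\noindent\textbf{Part III (decrease).}
By~\eqref{eq:compare}, $G(\xi_t,v_t^*)\lesssim\bar Y$.
Hence,~\eqref{eq:horizon} ensures $G(\xi_t,v_t^*)\le\eo\delta^2(L-1)$ for small $\eb$.
Apply Lemma~\ref{lem:nom}(b) to $(\xi_t,v_t^*)$, whose successor state is exactly $\xi_{t+1}$.
With the resulting $v^+\in\Uset^L$,
\begin{align*}
&Y_{t+1}+(1+\mu)\eo\|\txi_t\|^2\\
&\quad\lesssim G(\xi_{t+1},v^+)+(1+\mu)\eo\|\xi_t\|^2&&\text{by \eqref{eq:compare}, \eqref{eq:swap}}\\
&\quad\le(1+\mu)\,G(\xi_t,v_t^*)&&\text{by \eqref{eq:nom}}\\
&\quad\lesssim(1+\mu)\,Y_t&&\text{by \eqref{eq:compare}}.
\end{align*}
We write this out, insert~\eqref{eq:upper}, and use $(1+\mu)\eo-\mu\gamma=a_L$:
\begin{align}
Y_{t+1}-Y_t&\le(\mu+c\sqrt{\eb})Y_t-(1+\mu)\eo\|\txi_t\|^2+c\eb\nonumber\\
&\le-(a_L-c\sqrt{\eb})\|\txi_t\|^2+c\eb.\label{eq:fine}
\end{align}
For small $\eb$, this implies~\eqref{eq:decrease}.

\noindent\textbf{Part IV (invariance).}
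Let $\rho\coloneqq1-a_L/(4\gamma)\in(0,1)$.
The upper bound in~\eqref{eq:bounds} and~\eqref{eq:decrease} give
\begin{align}\label{eq:contract}
Y_{t+1}\le\rho Y_t+2c_L\eb.
\end{align}
Thus $Y_{t+1}\le\bar Y$, provided that $2c_L\eb\le(1-\rho)\bar Y$.
\end{proof}

Iterating~\eqref{eq:contract} and using~\eqref{eq:bounds} gives practical exponential stability in the explicit form
\begin{align*}
\|\txi_t\|^2\le\frac{2\gamma}{\eo}\,\rho^t\|\txi_0\|^2+\frac{3c_L}{\eo(1-\rho)}\,\eb.
\end{align*}

\begin{remark}
Part I is needed only to cover every function $W$ satisfying~\eqref{eq:ioss}.
The choice~\eqref{eq:Wexplicit} satisfies $W(\xi)\ge\eo\|\xi\|^2$, which makes the lower bound immediate.
\end{remark}

\begin{remark}
The expressions for $\tilde L_{\bar Y}$ and $a_L$ have the same form as the horizon bound and the decrease coefficient in the proof of~\cite[Thm.~2]{Bongard}.
The factors $2$ and $\frac12$ in~\eqref{eq:main} only serve to keep the offsets linear.
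Since $\|\txi_t\|^2\le\bar Y/\eo$, Inequalities~\eqref{eq:upper} and~\eqref{eq:fine} also give~\eqref{eq:main} with the coefficients $\gamma$ and $a_L$ and offsets of order $\sqrt{\eb}$.
\end{remark}

\begin{remark}
The proof also covers the global case mentioned in~\cite{Bongard}.
If $A$ is Schur (take $K=0$) or $\Uset=\R^m$, then Lemma~\ref{lem:nom} holds with $\delta=\infty$.
In this case, $\gamma=\gs$, and Parts I--III do not use $Y_t\le\bar Y$.
For $L>1+\gs(\gs-\eo)/\eo^2$ and persistently exciting data as above, one noise threshold $\hat\varepsilon_L$ therefore ensures~\eqref{eq:main} for all initial conditions.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}\label{sec:example}
We show that, in general, the offsets in~\eqref{eq:main} cannot be of smaller order than $\eb$.
Consider $x_{t+1}=u_t$, $y_t=x_t$ with $l=2$ and $\xi_0=0$.
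Let $\varepsilon^{\mathrm d}=0$, $\varepsilon_{-2}=\varepsilon_{-1}=0$, and $\varepsilon_0=\eb$.
Then $\txi_0=0$, so $Y_L(\txi_0)=0$, $u_0=0$, and $\txi_1=(0,0,0,\eb)^\top$.
At $t=1$, Constraint~\eqref{eq:hankel} makes $(\bar u,\bar y+\sigma)$ a plant trajectory.
Hence $\bar y_{-1}+\sigma_{-1}=\bar u_{-2}=0$, i.e., $\sigma_{-1}=-\eb$.
It follows that
\begin{align*}
Y_L(\txi_1)\ge\lambda_\sigma\eb,\qquad\|\txi_1\|^2=\eb^2.
\end{align*}
The offset must thus be at least $\lambda_\sigma\eb$ in~\eqref{eq:decrease}, and at least $\lambda_\sigma\eb-2\gamma\eb^2$ in~\eqref{eq:bounds}.
This concerns the inequalities for $Y_L$ only; we do not claim that the resulting bound on the state is sharp.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
We gave a short proof that, for minimal LTI systems with persistently exciting data, the scheme of~\cite{Bongard} is practically exponentially stable on a prescribed sublevel set if the horizon is long and the noise is small.
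The horizon is handled by one noise-free averaging estimate, and the noise by one two-sided cost comparison.
The comparison relies on the fact that admissibility of an input sequence does not depend on the state.
Hard output constraints destroy this property, and treating them would require an additional argument.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\subsection{Proof of Lemma~\ref{lem:compare}}
Part I proves feasibility and the right inequality in~\eqref{eq:compare}.
Part II proves~\eqref{eq:homog} and the left inequality.
Let $E\coloneqq H_{L+l}(\varepsilon^{\mathrm d})$, so that $H_{L+l}(\tilde y^{\mathrm d})=H_{L+l}(y^{\mathrm d})+E$ and $\|E\|\le c\eb$.

\noindent\textbf{Part I.}
Given $v\in\Uset^L$, let $(u^\circ,y^\circ)$ be the plant trajectory on $\mathbb{I}_{[-l,L-1]}$ whose first $l$ samples form $\xi_t$ and whose remaining inputs are $v$.
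Let $e$ be $\varepsilon_{[t-l,t-1]}$ followed by $pL$ zeros, and set
\begin{align*}
\alpha=H^\dagger\begin{bmatrix}u^\circ\\y^\circ\end{bmatrix},\quad\bar u=u^\circ,\quad\bar y=y^\circ+e,\quad\sigma=E\alpha-e.
\end{align*}
By Lemma~\ref{lem:FL}, $H\alpha$ equals the trajectory $(u^\circ,y^\circ)$, so this point satisfies~\eqref{eq:hankel} and~\eqref{eq:init}.
The vector $\alpha$ is a fixed linear function of $(\xi_t,v)$ and $G$ is positive definite, whence $\|\alpha\|^2\le c\,G(\xi_t,v)$.
Further, $\|\sigma\|^2\le c\eb^2(1+\|\alpha\|^2)$.
Inserting these bounds into~\eqref{eq:cost} gives
\begin{align*}
J_L^*(\txi_t)\le F(\xi_t,v)+c\eb\big(1+G(\xi_t,v)\big).
\end{align*}
Adding $W(\txi_t)\lesssim W(\xi_t)$, which holds by~\eqref{eq:swap}, we obtain $Y_L(\txi_t)\lesssim G(\xi_t,v)$.

\noindent\textbf{Part II.}
Let $(\alpha,\sigma,\bar u,\bar y)$ be the minimizer chosen at time $t$, let $J=J_L^*(\txi_t)$, and set $d\coloneqq\sigma-E\alpha$.
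Each regularization term in~\eqref{eq:cost} is at most $J$, so
\begin{align*}
\|d\|^2\le\frac{2\eb J}{\lambda_\sigma}+\frac{2\|E\|^2J}{\lambda_\alpha\eb}\le c\eb J.
\end{align*}
By~\eqref{eq:hankel}, the pair $(\bar u,\bar y+d)$ equals $H\alpha$ and is thus a plant trajectory.
Hence, under the input $v_t^*$, System~\eqref{eq:arx} produces the output $(\bar y+d)_{[0,L-1]}$ from the initial state $\txi_t+(0,d_{[-l,-1]})$.
By linearity, its output from the initial state $\txi_t$ is $\bar y_{[0,L-1]}+Md$ for a fixed matrix $M$.
Applying~\eqref{eq:young} with $s=\sqrt{\eb}$ to the sum of the stage costs gives
\begin{align*}
F(\txi_t,v_t^*)\le(1+\sqrt{\eb})J+(1+1/\sqrt{\eb})\,c\eb J\le(1+c\sqrt{\eb})J,
\end{align*}
which is~\eqref{eq:homog}.
Adding $W(\txi_t)$ and using~\eqref{eq:swap}, we conclude that $G(\xi_t,v_t^*)\lesssim G(\txi_t,v_t^*)\lesssim Y_L(\txi_t)$.
\hfill$\square$

\end{document}
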